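# The exact leading term of the expected excess of empirical projections of deformed random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=C+E$, where $C$ is a deterministic real $M\times M$ matrix and $E$ has centered i.i.d. entries. Let $\hat\pi_r$ and $\pi_r$ project onto the $r$ leading left singular vectors of $X$ and $C$. Rohde and Jurczak bounded the expectation of $\|\hat\pi_rX\|_{S_2}^2-\|\pi_rX\|_{S_2}^2$ from above, up to a constant. We determine this expectation up to a factor $1+o(1)$, uniformly in $M$, $r$ and $C$, from the zeros of an explicit polynomial. There is one exceptional regime, in which the leading constant is shown to depend on the law of the entries. The formula holds if and only if $t^4\mathbb P(|E_{11}|>t)\to0$, which is weaker than a finite fourth moment. As an application we find the smallest possible value of the expectation with its sharp constant, for every rank.

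## 1 Introduction

Let $C\in\mathbb R^{M\times M}$ have singular values $\lambda_1\ge\dots\ge\lambda_M$. Let the entries of $E\in\mathbb R^{M\times M}$ be independent copies of a centered variable $\xi$ with variance $\sigma^2\in(0,\infty)$, and put $X=C+E$. For $1\le r<M$ let $\mathcal S_{M,r}$ be the set of orthogonal projections of rank $r$. Choose $\pi_r$ and $\hat\pi_r$ to maximize $\|\tilde\pi_rC\|_{S_2}$ and $\|\tilde\pi_rX\|_{S_2}$ over this set, where $\|\cdot\|_{S_2}$ is the Hilbert–Schmidt norm. We study
$$Z_{\hat\pi_r}=\|\hat\pi_rX\|_{S_2}^2-\|\pi_rX\|_{S_2}^2 .$$
Its expectation
$$\mathbb EZ_{\hat\pi_r}=\mathbb E\|\hat\pi_rX\|_{S_2}^2-\sigma^2rM-\sum_{i\le r}\lambda_i^2\tag{1.1}$$
is the bias of the natural estimator $\|\hat\pi_rX\|_{S_2}^2-\sigma^2rM$ of $\|\pi_rC\|_{S_2}^2$. This bias matters when a rank is selected by the proportion of the signal it explains.

Rohde (2012) proved an upper bound on (1.1) for Gaussian noise, and lower bounds in several special cases. Jurczak (2012) extended the upper bound as follows. Throughout, $\lesssim$ hides an absolute constant.

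**Theorem 1 (Jurczak).** *If $\kappa^4=\mathbb E\xi^4<\infty$, then $\mathbb EZ_{\hat\pi_r}\lesssim r(M-r)\min(\mathrm I,\mathrm{II},\mathrm{III})$, where*
$$\mathrm I=\kappa^2+\frac{\kappa\lambda_1}{\sqrt M},\qquad \mathrm{II}=\frac{\kappa^2\lambda_1^2}{\lambda_r^2-\lambda_{r+1}^2},\qquad \mathrm{III}=\frac{\kappa^2\lambda_1^2}{\lambda_r^2}+\frac{\kappa\lambda_1}{\lambda_r}\Big(\frac{\sum_{r<i\le2r}\lambda_i^2}{r(M-r)}\Big)^{1/2},$$
*and a term with vanishing denominator is infinite.*

We replace this bound by an asymptotic equality. For $s\ge0$ consider the polynomial
$$\chi_s(x)=\exp\Big(-s\,x\frac{d^2}{dx^2}\Big)\prod_{i=1}^M(x-\lambda_i^2),$$
where the exponential series terminates. Its zeros $\rho_1(s)\ge\dots\ge\rho_M(s)$ are real and nonnegative (see Section 2). Put
$$\Psi=\Psi_r(C,\sigma)=\sum_{i\le r}\big(\rho_i(\sigma^2)-\lambda_i^2\big)-\sigma^2r(M-1).$$
We will see that $\Psi\ge\sigma^2r(M-r)$. Our main result is the following.

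**Theorem 2 (Exact leading term).** *The following statements are equivalent.*

*(a) $t^4\,\mathbb P(|\xi|>t)\to0$ as $t\to\infty$.*

*(b) For every $\varepsilon>0$ there is a $K$, depending only on $\varepsilon$ and the law of $\xi/\sigma$, such that for all $M$, $r$ and $C$*
$$\big|\mathbb EZ_{\hat\pi_r}-\Psi\big|\le\varepsilon\Psi+K\sigma(\lambda_r+\sigma)\,\mathbf 1\{\lambda_r-\lambda_{r+1}\le K\sigma\}.\tag{1.2}$$

*For Gaussian $\xi$ one also has $|\mathbb EZ_{\hat\pi_r}-\Psi|\lesssim\Psi^{11/12}(\sigma\lambda_r+\sigma^2\sqrt M)^{1/12}$.*

Under (a), and in particular under the hypothesis of Theorem 1, we therefore have $\mathbb EZ_{\hat\pi_r}/\Psi\to1$ along every sequence $(M,r,C)$ with
$$\frac{\Psi}{\sigma(\lambda_r+\sigma)}\to\infty\qquad\text{or}\qquad\frac{\lambda_r-\lambda_{r+1}}\sigma\to\infty .$$
The first condition holds, for example, whenever $M\to\infty$ and $\lambda_r=o(\sigma r(M-r))$. Nothing is then required of $\lambda_1$, the gaps or the singular vectors.

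The last term of (1.2) cannot be removed, even if $\Psi$ is replaced by another function of $(r,C,\sigma)$. Take $C=\operatorname{diag}(\lambda,\lambda,0,\dots,0)$ and $r=1$. For every $M\ge2$, first-order perturbation theory and dominated convergence give
$$\lim_{\lambda\to\infty}\lambda^{-1}\mathbb EZ_{\hat\pi_1}=\mathbb E\sqrt{(E_{11}-E_{22})^2+(E_{12}+E_{21})^2}.$$
This equals $\sqrt\pi$ for standard Gaussian entries and $1+1/\sqrt2$ for random signs.

For signals of size $\lambda_1=O(\sigma\sqrt M)$, several instances of the leading term follow from known limit theorems. See Benaych-Georges and Nadakuditi (2012) for finite rank, Dozier and Silverstein (2007) for the bulk, and Ding and Yang (2020) for regular edges. For $C=0$, condition (a) goes back to Silverstein (1989). Bandeira et al. (2023, 2024) and Brailovskaya and van Handel (2024) locate the spectral edges for arbitrary $C$, up to errors that grow with the dimension. However, an error $\delta$ in each singular value allows an error of order $\delta\sum_{i\le r}\lambda_i$ in (1.1), and this can exceed $\Psi$ by any factor.

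We therefore estimate $Z_{\hat\pi_r}$ directly, using three ideas from earlier work.

- The identity (3.1) is of the kind used by Reiß and Wahl (2020) for principal component analysis.
- The projected Brownian motion in Lemma 4 is a singular value version of a construction of Huang, Inauen and Menon (2023).
- The use of Stahl's theorem to exchange entries in Lemma 3 is due to Tropp (2026). That lemma is related to a bound of Vershynin (2011), which assumes more than four moments.

Section 2 fixes notation, and Section 3 contains the deterministic estimates. In Section 4 we prove Theorem 2 and recover Theorem 1. Section 5 determines the infimum of (1.1) over $C$.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{S_p}$ for the Schatten norms and $\langle\cdot,\cdot\rangle$ for the trace inner product. A scalar added to a matrix means a multiple of the identity. The symbol $\sim$ means that $\lesssim$ holds in both directions, and $r_M=\min(r,M-r)$. For a real random variable $U$ let $|U|_p=(\mathbb E|U|^p)^{1/p}$ and $|U|_{4,\infty}=\sup_{t>0}t\,\mathbb P(|U|>t)^{1/4}$. The latter is a quasi-norm, and $|U|_2\lesssim|U|_{4,\infty}\le|U|_4$.

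Call a matrix *generic* if its singular values are distinct and positive, and let $C$ be generic. Since $\partial_s\chi_s=-x\chi_s''$, the zeros satisfy
$$\dot\rho_i=\sum_{j\ne i}\frac{2\rho_i}{\rho_i-\rho_j}=M-1+\sum_{j\ne i}\frac{\rho_i+\rho_j}{\rho_i-\rho_j}\tag{2.1}$$
as long as they are distinct and positive. Their sum grows linearly. Their product is constant, because $\chi_s(0)$ is. Moreover,
$$\frac d{ds}\sum_{i<j}\log(\rho_i-\rho_j)=2\sum_i\rho_i\Big(\sum_{j\ne i}\frac1{\rho_i-\rho_j}\Big)^2\ge0 .$$
So the zeros stay distinct and positive for all $s$. Summing (2.1) over $i\le r$ gives
$$\Psi=\int_0^{\sigma^2}\sum_{i\le r<j}\frac{\rho_i(s)+\rho_j(s)}{\rho_i(s)-\rho_j(s)}\,ds\ \ge\ \sigma^2r(M-r).\tag{2.2}$$

By continuity, the zeros are real and nonnegative for every $C$. Both $\Psi$ and (1.1) are continuous in $C$, and the indicator in (1.2) is upper semicontinuous. By this and by scaling, **we assume from now on that $C$ is generic and $\sigma=1$.**

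Put $A=CC^T$, $\mu_i=\lambda_i^2$ and
$$\theta=\tfrac12(\mu_r+\mu_{r+1}),\qquad B=|A-\theta|,\qquad b_i=|\mu_i-\theta|,\qquad\Lambda=\sqrt{\theta+M}.$$
Then $b_r=b_{r+1}=\min_ib_i>0$, and $b_i+b_j=\mu_i-\mu_j$ for $i\le r<j$. For symmetric $W$ let
$$\zeta(W)=\max_{P\in\mathcal S_{M,r}}\operatorname{tr}\big((P-\pi_r)(A+W)\big).$$
This function is convex and nonnegative. Since $\|P-\pi_r\|_{S_1}\le2r_M$,
$$|\zeta(W)-\zeta(W')|\le2r_M\|W-W'\|.\tag{2.3}$$
For any matrix $H$ put
$$L_H=CH^T+HC^T,\qquad W_H=L_H+HH^T,\qquad Z(H)=\zeta(W_H),$$
so that $Z_{\hat\pi_r}=Z(E)$. With entries taken in the eigenbasis of $A$, define for $t\ge0$
$$\alpha_t(W)=\|(B+t)^{-1/2}W(B+t)^{-1/2}\|,\qquad\Sigma_t(W)=\sum_{i\le r<j}\frac{W_{ij}^2}{b_i+b_j+2t},\qquad\Theta_t=\sum_{i\le r<j}\frac{\mu_i+\mu_j}{b_i+b_j+2t}.$$
The entries of $E$ are uncorrelated in any pair of orthonormal bases, so $\mathbb E\Sigma_t(L_E)=\Theta_t$. Next let
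$$a(t)=M+\theta\sum_i\frac1{b_i+t},\qquad n(t)=\min\big(\#\{i\le r:b_i<t\},\ \#\{j>r:b_j<t\}\big).$$
Let $\tau\ge M$ be the unique solution of $a(\tau)=\tau$, and put
$$\Phi_{ij}=1+\frac\theta{b_i+b_j+\tau},\qquad\Phi=\sum_{i\le r<j}\Phi_{ij}.$$
We measure errors against $\Phi$, and Lemma 4 will show that $\Phi\sim\Psi$. Directly from the definitions,
$$r_MM\le2r(M-r)\le2\Phi,\qquad\Theta_\tau\le2\Phi,\qquad(t+\theta)\sum_i\frac1{b_i+t}\le a(t).\tag{2.4}$$
Finally, $\mathcal R_k$ is the set of $M\times M$ matrices $R$ with $\|R\|\le1$ and $\|R\|_{S_2}^2\le k$.

## 3 Deterministic estimates for traces of differences of projections

We begin with the scalar quantities.

**Lemma 1.** *We have $\tau\le4\Phi$. For $t\ge\tau$ the following hold.*

*(i) $n(2t)\,a(t)\le6\Phi$ and $t\,n(t)\le\Phi+t^3/\Lambda^2$.*

*(ii) Let $k=t\,a(t)/(t+\theta)$. There are $R_1,R_2\in\mathcal R_k$ with $\alpha_t(L_H)\le2t^{-1}\sqrt{t+\theta}\,\|R_1HR_2\|$ for all $H$.*

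*Proof.* Since $b_r+b_j+\tau\le2(b_j+\tau)$, we have $\theta\sum_{j>r}(b_j+\tau)^{-1}\le2\sum_{j>r}(\Phi_{rj}-1)$. The sum over $i\le r$ is bounded in the same way, using $b_{r+1}$. Together with $M\le2r(M-r)$ this gives $\tau=a(\tau)\le4\Phi$.

(i) If $b_i<2t$, then $b_i+b_j+\tau\le3(b_j+t)$. Hence
$$n(2t)\,\theta\sum_{j>r}(b_j+t)^{-1}\le3\sum_{i\le r<j}(\Phi_{ij}-1),$$
and likewise for the sum over $i\le r$. Adding $n(2t)M\le2r(M-r)$ gives the first claim. For the second, $\Phi\ge n(t)^2(1+\theta/(3t))\ge n(t)^2\Lambda^2/(3t)$. Thus $t\,n(t)\le(3\Phi t^3/\Lambda^2)^{1/2}\le\Phi+t^3/\Lambda^2$.

(ii) Take $R_1=\sqrt t\,(B+t)^{-1/2}$ and $R_2=\sqrt{t/(t+\theta)}\,C^T(B+t)^{-1/2}$. They belong to $\mathcal R_k$ by (2.4) and $\mu_i\le b_i+\theta$. ∎

The next lemma compares $\zeta$ with the quadratic forms $\Sigma_t$.

**Lemma 2.** *Let $W$ be symmetric, $t\ge0$ and $\alpha=\alpha_t(W)$.*

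*(i) If $\alpha\le1/6$, then $\zeta(W)\le6\Sigma_t(W)+t\,n(t)$.*

*(ii) If $t=0$ and $\alpha<1$, then $\zeta(W)\le\Sigma_0(W)/(1-\alpha)$.*

*(iii) $\zeta(W)\ge(1-2\alpha)\Sigma_t(W)$.*

*(iv) If $\alpha\le1$, the $i$th largest eigenvalue of $A+W$ differs from $\mu_i$ by at most $\alpha(b_i+t)$.*

*Proof.* Write $D=B+t$ and $\Sigma=\Sigma_t(W)$. Label blocks by $+$ for indices $\le r$ and by $-$ for the others. Let $P\in\mathcal S_{M,r}$, $Q=P-\pi_r$ and $\gamma=\operatorname{tr}(Q^2D)$. The matrix $Q^2$ is block diagonal, with blocks $-Q_{++}$ and $Q_{--}$. Since $\operatorname{tr}Q=0$,
$$\operatorname{tr}(QA)=-\operatorname{tr}(Q^2B).\tag{3.1}$$
From $-\alpha D\preceq W\preceq\alpha D$ and the Cauchy–Schwarz inequality,
$$\big|\operatorname{tr}(QW)-2\langle Q_{+-},W_{+-}\rangle\big|\le\alpha\gamma,\qquad|\langle Q_{+-},W_{+-}\rangle|\le\sqrt{\gamma\Sigma}.\tag{3.2}$$

(i) The two blocks of $Q^2$ have equal traces, and their diagonal entries lie in $[0,1]$. Hence $t\operatorname{tr}Q^2\le2t\,n(t)+2\operatorname{tr}(Q^2B)$, that is, $\operatorname{tr}(Q^2B)\ge\gamma/3-\frac23t\,n(t)$. Therefore
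$$\operatorname{tr}(Q(A+W))\le2\sqrt{\gamma\Sigma}-\gamma/6+t\,n(t)\le6\Sigma+t\,n(t).$$

(ii) Here $\operatorname{tr}(Q(A+W))\le2\sqrt{\gamma\Sigma}-(1-\alpha)\gamma\le\Sigma/(1-\alpha)$.

(iii) Let $S=(W_{ij}/(b_i+b_j+2t))_{i\le r<j}$, and let $P$ project onto the range of $\binom{\mathrm{Id}}{S^T}$. Then $Q_{+-}=S-STS$, where $T=S^T(1+SS^T)^{-1}$ has norm at most $1/2$. The blocks of $Q^2$ are dominated by $SS^T$ and $S^TS$. Thus
$$\gamma\le\|D_{++}^{1/2}S\|_{S_2}^2+\|SD_{--}^{1/2}\|_{S_2}^2=\Sigma=\langle S,W_{+-}\rangle,$$
$$|\langle STS,W_{+-}\rangle|\le\alpha\|D_{++}^{1/2}STSD_{--}^{1/2}\|_{S_1}\le\alpha\Sigma/4 .$$
Now (3.1) and (3.2) give $\zeta(W)\ge2\Sigma-\alpha\Sigma/2-(1+\alpha)\Sigma$.

(iv) We have $A-\alpha D\preceq A+W\preceq A+\alpha D$, and the maps $x\mapsto x\pm\alpha(|x-\theta|+t)$ are nondecreasing. ∎

**Proposition 1.** *Let $t_0\ge\tau$ and $t_l=2^lt_0$. For every symmetric $W$,*
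$$\zeta(W)\le6\Sigma_{t_0}(W)+t_0n(t_0)+12\,\Phi\,\mathcal T_{t_0}(W),\qquad\mathcal T_{t_0}(W)=\sum_{l\ge0}\frac{t_l}{a(t_l)}\mathbf 1\{\alpha_{t_l}(W)>1/6\}.$$

*Proof.* Apply Lemma 2(i) at the first $t_l$ with $\alpha_{t_l}(W)\le1/6$. If $l\ge1$, Lemma 1(i) gives $t_ln(t_l)\le12\Phi\,t_{l-1}/a(t_{l-1})$. ∎

Suppose that $W$ is random and $|\alpha_t(W)|_3\le\kappa\sqrt{a(t)/t}$ for $t\ge\tau$. Markov's inequality and $a(t_l)\le\tau$ then give
$$\mathbb E\mathcal T_{t_0}(W)\lesssim\kappa^3\sqrt{\tau/t_0}.\tag{3.3}$$

## 4 Proof of Theorem 2

We use two published results.

**Theorem 3 (Stahl (2013); see also Eremenko (2015)).** *For real symmetric matrices $S,T$ there is a finite positive measure $\mathfrak m$ on $[-\|T\|,\|T\|]$ such that $\operatorname{tr}e^{S+xT}=\int e^{xy}\,\mathfrak m(dy)$ for all real $x$.*

**Theorem 4 (Junge and Xu (2008), case $p=6$).** *For independent centered random matrices $Y_i$,*
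$$\mathbb E\Big\|\sum Y_i\Big\|_{S_6}^6\lesssim\sum\mathbb E\|Y_i\|_{S_6}^6+\operatorname{tr}\Big(\sum\mathbb EY_iY_i^T\Big)^3+\operatorname{tr}\Big(\sum\mathbb EY_i^TY_i\Big)^3 .$$

The letter $G$ denotes a standard Gaussian matrix. We also use the following standard facts.

- For $R_1,R_2\in\mathcal R_k$ one has $\mathbb E\|R_1GR_2\|\le2\sqrt k$. This is the Chevet–Gordon inequality (Halko, Martinsson and Tropp (2011), Proposition 10.1).
- An $M\times M$ matrix $H$ with independent centered entries of subgaussian norm at most $K$ satisfies $\mathbb P(\|H\|>cK(2\sqrt M+u))\le2e^{-u^2}$, with $c$ absolute (Vershynin (2018), Theorem 4.4.5).

For random matrices we introduce the norm
$$\|H\|_\star=\sup_{k>0}\ \sup_{R_1,R_2\in\mathcal R_k}k^{-1/2}\big(\mathbb E\|R_1HR_2\|^3\big)^{1/3}.$$
Let $\kappa\ge1$ and $\|H\|_\star\le\kappa$. Take for $R_1,R_2$ the identity, then the matrices of Lemma 1(ii), then projections of rank one. For $t\ge\tau$ this gives
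$$\mathbb E\|H\|^3\le\kappa^3M^{3/2},\qquad|\alpha_t(L_H)|_3\le2\kappa\sqrt{a(t)/t},\qquad|\Sigma_t(L_H)|_{3/2}\le2\kappa^2\Theta_t,\tag{4.1}$$
and the last bound holds for all $t\ge0$. Proposition 1 with $t_0=\tau$, together with (2.3) and (3.3), yields
$$\mathbb E\zeta(L_H+V)\lesssim\kappa^3\Phi\qquad\text{for symmetric }V\text{ with }\mathbb E\|V\|\le\kappa^2M.\tag{4.2}$$

Convexity turns this bound into a continuity estimate. For $0<\varepsilon\le1$,
$$\zeta(W)-\zeta(W')\le\varepsilon\,\zeta\big(W'+\tfrac1\varepsilon(W-W')\big)\le\tfrac\varepsilon2\zeta(2W')+\tfrac\varepsilon2\zeta\big(\tfrac2\varepsilon(W-W')\big).$$
Apply this to $W=L_H+H'H'^T$ and $W'=W_{H'}$, use (2.3), and then exchange $H$ and $H'$. If $\|H\|_\star,\|H'\|_\star\le\kappa$, we obtain
$$|\mathbb EZ(H)-\mathbb EZ(H')|\lesssim\varepsilon\kappa^3\Phi+\varepsilon\max_\pm\mathbb E\zeta\big(\pm\tfrac2\varepsilon L_{H-H'}\big)+\kappa r_M\big(M\,\mathbb E\|H-H'\|^2\big)^{1/2}.\tag{4.3}$$
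In particular,
$$\|H-H'\|_\star\le\varepsilon\quad\Longrightarrow\quad|\mathbb EZ(H)-\mathbb EZ(H')|\lesssim\varepsilon\kappa^3\Phi.\tag{4.4}$$

**Lemma 3.** *If $H$ has centered i.i.d. entries, then $\|H\|_\star\lesssim|H_{11}|_{4,\infty}$.*

*Proof.* By symmetrization and scaling we may assume that the entries are symmetric with $\mathbb P(|H_{11}|>t)\le t^{-4}$. Then $\mathbb EH_{11}^2\le2$. By rescaling $R_1,R_2$ we may assume $k\ge1$. Put $\ell=k^{1/4}$ and split $H=H'+H''$, where $H'$ keeps the entries of modulus at most $\ell$.

*Small entries.* For $|y|\le1/\ell$ we have $\mathbb Ee^{yH'_{11}}\le1+2y^2\le\mathbb Ee^{2yG_{11}}$. Let $Y=R_1H'R_2$ and $Y'=R_1GR_2$. The symmetric dilation of $Y/\ell$ is linear in the entries of $H'$, with coefficient matrices of norm at most $1/\ell$. By Theorem 3, replacing one entry $H'_{pq}$ by an independent $2G_{pq}$ does not decrease the expected trace of its exponential. Replacing all entries and subtracting the dimension gives
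$$\mathbb E\sum_i\big(\cosh(\lambda_i(Y)/\ell)-1\big)\le\mathbb E\sum_i\big(\cosh(2\lambda_i(Y')/\ell)-1\big)\le2\,\mathbb E\|Y'\|_{S_2}^2e^{2\|Y'\|/\ell}.$$
Here $\mathbb E\|Y'\|_{S_2}^4\le3k^4$, and Gaussian concentration gives $\mathbb Ee^{4\|Y'\|/\ell}\le e^{8\ell+8}$. Hence $\mathbb Ee^{\|Y\|/\ell}\le e^{c\ell}$ with $c$ absolute. By Jensen's inequality, $\mathbb Ee^{\|Y\|/\sqrt k}\le e^c$.

*Large entries.* Put $\gamma_{pq}=|R_1e_p|\,|R_2^Te_q|$, so that $\sum\gamma_{pq}^4\le k^2$. Let $u\ge1$ and $y=u\sqrt k$. Outside an event of probability at most $k^2/y^4=u^{-4}$, the matrix $R_1H''R_2$ is the sum of the centered matrices
$$Y_{pq}=H''_{pq}\mathbf 1\{\gamma_{pq}|H_{pq}|\le y\}\,R_1e_pe_q^TR_2 .$$
Integrating the tail gives $\sum\mathbb E\|Y_{pq}\|_{S_6}^6\le3k^2y^2$ and $\mathbb E(H''_{11})^2\le2\ell^{-2}$. Thus $\sum\mathbb EY_{pq}Y_{pq}^T\preceq2\sqrt k\,R_1R_1^T$, and similarly for the transposes. Theorem 4 yields $\mathbb E\|\sum Y_{pq}\|^6\lesssim k^3u^2$. Consequently $\mathbb P(\|R_1H''R_2\|>u\sqrt k)\lesssim u^{-4}$, which bounds the third moment. ∎

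Next we construct a noise matrix, close to a Gaussian one, for which the formula is exact.

**Lemma 4.** *There is a decomposition $G=N+\Gamma$ such that $\mathbb EZ(N)=\Psi$, $\|N\|_\star\lesssim1$ and*
$$\mathbb E\Gamma\Gamma^T=\mathbb E\Gamma^T\Gamma=\mathrm{Id},\qquad\mathbb E\|R_1\Gamma R_2\|^4\le9k\quad(R_1,R_2\in\mathcal R_k).\tag{4.5}$$
*Moreover $\Psi\sim\Phi$. If $\tau/b_r$ is below a suitable absolute constant, then $|\Psi-\Theta_0|\lesssim\Phi\sqrt{\tau/b_r}$.*

*Proof.* For a generic matrix $Y=\sum_i\sqrt{\nu_i}\,u_iv_i^T$, let $\Pi_Y$ be the orthogonal projection of $\mathbb R^{M\times M}$ onto the span of the $u_iv_i^T$. It depends smoothly on $Y$. With a standard matrix Brownian motion $(G_s)$, solve
$$dY_s=(1-\Pi_{Y_s})\,dG_s,\qquad Y_0=C .$$
The gradient of $\nu_i$ lies in the range of $\Pi_Y$, so $\nu_i(Y_s)$ has no martingale part. Half of its second derivative in a direction $H$, written in the singular bases of $Y$, is
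$$\sum_jH_{ij}^2+\sum_{j\ne i}\frac{(\sqrt{\nu_j}H_{ij}+\sqrt{\nu_i}H_{ji})^2}{\nu_i-\nu_j}.$$
Sum this over $H=u_pv_q^T$ with $p\ne q$. Itô's formula shows that the $\nu_i(Y_s)$ solve (2.1), so $\nu_i(Y_s)=\rho_i(s)$. In particular $Y_s$ stays in a compact set of generic matrices, and the solution exists on $[0,1]$.

Put $N_s=Y_s-C$ and $\Gamma_s=G_s-N_s$, and let $G,N,\Gamma$ be the values at $s=1$. The Itô isometry gives $\mathbb ENN^T=(M-1)\mathrm{Id}$ and the first part of (4.5). Since $\mathbb EN=0$, it follows that $\mathbb EZ(N)=\Psi$. By Lévy's characterization, $2N_s-G_s=\int_0^s(1-2\Pi_Y)\,dG$ is again a standard Brownian motion. Hence $\|N_s\|_\star\le\|G\|_\star\lesssim1$ for $s\le1$.

Let $H_s=R_1\Gamma_sR_2$ and $T_i=R_1u_iv_i^TR_2$. Then $\sum T_iT_i^T\preceq R_1R_1^T$ and $\sum T_i^TT_i\preceq R_2^TR_2$. The drift of $\|H_s\|_{S_4}^4$ is at most
$$\sum_i\big(2\|T_i^TH_s\|_{S_2}^2+4\|H_sT_i^T\|_{S_2}^2\big)\le6\sqrt k\,\|H_s\|_{S_4}^2 .$$
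So $y(s)=\mathbb E\|H_s\|_{S_4}^4$ satisfies $y'\le6\sqrt{ky}$ and $y(0)=0$. This gives $y(1)\le9k$.

By (4.2), $\Psi\lesssim\Phi$. By (4.1) there is an absolute $c_0\ge1$ with $\mathbb E\alpha_t(W_{N_s})\le c_0\sqrt{\tau/t}$ for $t\ge\tau$ and $s\le1$. The eigenvalues of $A+W_{N_s}$ are deterministic, so Lemma 2(iv) gives
$$|\rho_i(s)-\mu_i|\le c_0\sqrt{\tau/t}\,(b_i+t)\qquad(t\ge c_0^2\tau).$$

First take $t=4c_0^2\tau$. For $i\le r<j$ we get $\rho_i\ge\theta-t/2$ and $\rho_i-\rho_j\le\frac32(b_i+b_j)+t$. Hence
$$\frac\theta{\frac32(b_i+b_j)+t}\le\frac{\rho_i}{\rho_i-\rho_j}+\frac12,$$
and (2.2) yields $\Phi\lesssim\Psi$.

If $b_r\ge16c_0^2\tau$, take $t=b_r$ instead. Then $\rho_i\pm\rho_j$ equals $\mu_i\pm\mu_j$ up to a relative error $2c_0\sqrt{\tau/b_r}\le1/2$. The last claim follows from (2.2) and $\Theta_0\le2\Theta_\tau\le4\Phi$. ∎

**Proposition 2.** *For $0<\varepsilon\le1$ we have $|\mathbb EZ(G)-\Psi|\lesssim\varepsilon\Phi+\varepsilon^{-11}\Lambda$.*

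*Proof.* Apply (4.3) to $G$ and $N$. By (4.5), its last term is $\lesssim r_MM^{3/4}\le\varepsilon r_MM+\varepsilon^{-7}$. It remains to show that $\mathbb E\zeta(W)\lesssim\Phi+\varepsilon^{-12}\Lambda$ for $W=\pm2\varepsilon^{-1}L_\Gamma$. We bound the three terms of Proposition 1, with $t_0=\max(\tau,\varepsilon^{-4}\Lambda)$.

Lemma 1(i) gives $t_0n(t_0)\lesssim\Phi+\varepsilon^{-12}\Lambda$.

Lemma 1(ii) and (4.5) give $\mathbb P(\alpha_t(W)>1/6)\lesssim\varepsilon^{-4}(t+\theta)a(t)/t^3$. Hence $\mathbb E\mathcal T_{t_0}(W)\lesssim\varepsilon^{-4}(t_0^{-1}+\theta t_0^{-2})\lesssim1$.

For the remaining term, write $\Gamma$ in the singular bases of $C$ and put $d_{ij}=\mathbb E(\Gamma_{ij}^2+\Gamma_{ji}^2)$. By (4.5), all row and column sums of $(d_{ij})$ equal $2$. For $i\le r<j$ we have $\mathbb E(L_\Gamma)_{ij}^2\le2\mu_id_{ij}$. Put $p=r+1-i$ and $q=j-r$. Since $\Phi_{ij}$ decreases in $p$ and $q$, it is at most $\Phi/(pq)$. Therefore
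$$\frac{\mu_i}{b_i+b_j+2t_0}\le\min\Big(2\Lambda,\frac\Phi{pq}\Big)\lesssim\Lambda^{1/3}\Phi^{2/3}\big(p^{-4/3}+q^{-4/3}\big).$$
Summing against $d_{ij}$ gives $\mathbb E\Sigma_{t_0}(W)\lesssim\varepsilon^{-2}\Lambda^{1/3}\Phi^{2/3}\le\Phi+\varepsilon^{-6}\Lambda$. ∎

To pass to other laws we smooth $\zeta$ and interpolate, in the spirit of the Lindeberg principle (see Chatterjee (2006)). We need the third derivatives of the smoothed function to be controlled by its second derivatives.

Let $f(x)=c\int(x-y)_+(1+y^2)^{-2}dy$, where $c$ makes $f''$ a probability density. With $\langle x\rangle=1+|x|$,
$$0\le f(x)-x_+\lesssim\langle x\rangle^{-2},\quad\min(f',1-f')\sim\langle x\rangle^{-3},\quad f''\sim\langle x\rangle^{-4},\quad|f'''|\lesssim\langle x\rangle^{-5}.\tag{4.6}$$
Put $f_\eta(x)=\eta f(x/\eta)$ and $f_0(x)=x_+$. For symmetric matrices define
$$F_\eta(S)=\min_{\vartheta\in\mathbb R}\{r\vartheta+\operatorname{tr}f_\eta(S-\vartheta)\},\qquad\zeta_\eta(W)=F_\eta(A+W)-\operatorname{tr}(\pi_r(A+W)).$$
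Since $F_0$ is the sum of the $r$ largest eigenvalues, $\zeta=\zeta_0\le\zeta_\eta$. Taking perspectives and partial minima preserves convexity, so $\zeta_\eta(W)$ is jointly convex in $(\eta,W)$.

**Lemma 5.** *$\zeta_\eta(0)\lesssim\Phi+\eta^3/\Lambda^2$.*

*Proof.* Suppose that $n(2\tau)$ is the cardinality of $J=\{i\le r:b_i<2\tau\}$, and take $\vartheta=\theta+\tau$. The other case is symmetric, with $\vartheta=\theta-\tau$. We have
$$r\vartheta+\sum_i(\mu_i-\vartheta)_+-\sum_{i\le r}\mu_i\le\tau\,\#J .$$
For $i\notin J$ we have $|\mu_i-\vartheta|\ge(b_i+\tau)/3$, so replacing $f_0$ by $f_\eta$ costs $\lesssim\eta^3(b_i+\tau)^{-2}$. For $i\in J$ it costs $\lesssim\eta\le\tau+9\eta^3(b_i+\tau)^{-2}$. Finally, $\tau\,\#J\le6\Phi$ by Lemma 1, and $\sum_i(b_i+\tau)^{-2}\le(\tau+\theta)^{-1}\le\Lambda^{-2}$ by (2.4). ∎

**Lemma 6.** *Let $\eta>0$ and $\mathcal F(X)=F_\eta(XX^T)$. Write $\partial_{pq}$ for the derivative in $X_{pq}$, and put*
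$$\mathcal L=\sum_{p,q}\partial_{pq}^2\mathcal F-2rM,\qquad m=M^{1/3}+\lambda_r(X)^2/\eta .$$
*At every $X$,*
$$0\le\mathcal L\lesssim M^2m,\qquad\sum_{p,q}|\partial_{pq}^3\mathcal F|\lesssim\sqrt{m/\eta}\,(\mathcal L+r_MM).$$

*Proof.* We work in an eigenbasis of $S=XX^T$, with eigenvalues $\nu_1\ge\dots\ge\nu_M$. Let $\varphi=f_\eta'$ and $x_i=\nu_i-\vartheta$, where $\vartheta$ is the minimizer. It is determined by $\sum\varphi(x_i)=r$ and is smooth in $S$. With brackets denoting divided differences, put
$$w_{ij}=\varphi[x_i,x_j],\qquad\omega_i=(\eta+|x_i|)^{-1}.$$
We have $\varphi(x_r)\ge1/M$, so (4.6) gives $\vartheta-\nu_r\lesssim\eta M^{1/3}$. Hence
$$\omega_i\nu_i\le1+\vartheta_+/\eta\lesssim m.\tag{4.7}$$

*Derivatives.* For symmetric $\Delta$ let $c_\Delta=\sum w_{ii}\Delta_{ii}/\sum w_{ii}$ and $\tilde\Delta=\Delta-c_\Delta$. The number $c_\Delta$ is the derivative of $\vartheta$ in the direction $\Delta$. The usual formulas for trace functions give $\nabla F_\eta=\varphi(S-\vartheta)=:P$ and
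$$F_\eta''(\Delta,\Delta)=\sum_{i,j}w_{ij}\tilde\Delta_{ij}^2\le\sum_{i,j}w_{ij}\Delta_{ij}^2,\qquad F_\eta'''(\Delta,\Delta,\Delta)=2\sum_{i,j,l}\varphi[x_i,x_j,x_l]\tilde\Delta_{ij}\tilde\Delta_{jl}\tilde\Delta_{li}.$$
The second derivative of $\vartheta$ drops out because $\sum w_{ii}\tilde\Delta_{ii}=0$.

Adding $s$ to $X_{pq}$ changes $S$ into $S+s\Delta+s^2e_pe_p^T$, where $\Delta=\Delta^{pq}=e_p(Xe_q)^T+(Xe_q)e_p^T$. Thus
$$\partial^2_{pq}\mathcal F=F_\eta''(\Delta,\Delta)+2e_p^TPe_p,\qquad\partial^3_{pq}\mathcal F=F_\eta'''(\Delta,\Delta,\Delta)+6F_\eta''(\Delta,e_pe_p^T).$$
Since $\operatorname{tr}P=r$, we get $\mathcal L=\sum_{p,q}F_\eta''(\Delta^{pq},\Delta^{pq})\ge0$.

*Divided differences.* We claim that each triple of indices can be ordered so that
$$|\varphi[x_i,x_j,x_l]|\lesssim\sqrt{w_{ij}w_{il}\,\omega_j\omega_l}.\tag{4.8}$$
By scaling, take $\eta=1$. Integrating $f''\sim\langle x\rangle^{-4}$ gives
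$$\varphi[x,y]\sim\frac{d(x,y)^{-3}}{\max(\langle x\rangle,\langle y\rangle)},\qquad d(x,y)=\min_{z\text{ between }x,y}\langle z\rangle.\tag{4.9}$$
Let $h_1\le h_2\le h_3$ be the values of $\langle\cdot\rangle$ at the three points, and let $d$ be its minimum on their convex hull. Then
$$|\varphi[x_i,x_j,x_l]|\lesssim d^{-3}/(h_2h_3).$$
Indeed, if the hull has length at least $h_3/2$, this follows by dividing the first-order bound $d^{-3}/h_2$ by that length. Otherwise $|\varphi''|\lesssim h_3^{-5}$ on the hull.

If the points have the same sign, let $x_i$ be the one nearest to $0$. Otherwise let it be the one whose sign differs from the other two. In both cases $d(x_i,x_j)=d(x_i,x_l)=d$. By (4.9), the right side of (4.8) is of order
$$d^{-3}\big(\max(\langle x_i\rangle,\langle x_j\rangle)\max(\langle x_i\rangle,\langle x_l\rangle)\langle x_j\rangle\langle x_l\rangle\big)^{-1/2}\ge d^{-3}/(h_2h_3).$$
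This proves (4.8).

*The bounds.* By (4.8), $|F_\eta'''(\Delta,\Delta,\Delta)|\lesssim\|T\|\,F_\eta''(\Delta,\Delta)$, where $T_{jl}=\sqrt{\omega_j\omega_l}\,|\tilde\Delta_{jl}|$. For $\Delta=\Delta^{pq}$ we have
$$\Delta_{jl}=y_j\sqrt{\nu_l}\,z_l+\sqrt{\nu_j}\,z_jy_l,$$
where the unit vectors $y,z$ are the coordinates of $e_p,e_q$ in the left and right singular bases of $X$. Since $w_{ii}\sim\eta^3\omega_i^4$ and $\sum|y_iz_i|\le1$, we get $|c_\Delta|\max_i\omega_i\lesssim\max_i\omega_i\sqrt{\nu_i}$. By (4.7),
$$\|T\|\le2\Big(\sum_j\omega_jy_j^2\sum_l\omega_l\nu_lz_l^2\Big)^{1/2}+|c_\Delta|\max_i\omega_i\lesssim\sqrt{m/\eta}.$$
So the terms $F_\eta'''$ contribute $\lesssim\sqrt{m/\eta}\,\mathcal L$.

By (4.6), $w_{ij}\lesssim(\varphi(x_i)+\varphi(x_j))/\eta$, and the same holds with $1-\varphi$ in place of $\varphi$. Hence $\sum_pF_\eta''(e_pe_p^T,e_pe_p^T)\lesssim r_M/\eta$. By the Cauchy–Schwarz inequality, the mixed terms contribute $\lesssim(\mathcal L\,r_MM/\eta)^{1/2}$. Since $m\ge1$, the bound on the third derivatives follows.

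Lastly, (4.9) gives $w_{ij}\lesssim\omega_j$. Therefore $\mathcal L\le4\sum_{i,j}w_{ij}\nu_j\lesssim M^2m$. ∎

Call $\xi$ *regular* if $\xi=\xi'+\sqrt\delta\,g$, where $0<\delta<1$, $g$ is standard Gaussian, and $\xi'$ is an independent centered variable with variance $1-\delta$ and finitely many values. In the next two propositions, $K$ denotes constants that depend only on the law of $\xi$.

**Proposition 3.** *If $\xi$ is regular and $0<\varepsilon\le1$, then $|\mathbb EZ(E)-\mathbb EZ(G)|\le K(\varepsilon\Phi+\varepsilon^{-8}\Lambda)$.*

*Proof.* Take $\eta=\varepsilon^{-2}\Lambda$. Joint convexity gives
$$0\le\zeta_\eta(W)-\zeta(W)\le\tfrac\varepsilon2\zeta(2W)+\tfrac\varepsilon2\zeta_{2\eta/\varepsilon}(0).$$
For $W=W_E$ and $W=W_G$, the right side has expectation at most $K(\varepsilon\Phi+\varepsilon^{-8}\Lambda)$, by (4.2) and Lemmas 3 and 5. Since $\mathbb EW_E=\mathbb EW_G$, it remains to compare $\mathbb E\mathcal F(C+E)$ with $\mathbb E\mathcal F(C+G)$.

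Let $E'$ have i.i.d. entries distributed as $\xi'$, independent of $G$. For $s\in[0,1]$ put
$$v^2=1-s^2(1-\delta)\ge\delta,\qquad H=sE'+vG,\qquad X_s=C+H .$$
Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\mathcal F(X_s)=\sum_{p,q}\mathbb E\big[E'_{pq}\partial_{pq}\mathcal F(X_s)-s(1-\delta)\partial_{pq}^2\mathcal F(X_s)\big].$$
The derivatives involved grow polynomially, by Lemma 6.

Fix all entries except $H_{pq}$. Let $\phi$ be $\mathcal F(X_s)$ as a function of this entry, and let $\psi(y)=\mathbb E\phi(y+vg)$. The $(p,q)$ summand becomes $\mathbb E[\xi'\psi'(s\xi')-s(1-\delta)\psi''(s\xi')]$. In its Taylor expansion at $0$, the terms with $\psi'(0)$ and $\psi''(0)$ vanish. So it is bounded in modulus by $K\sup_{y\in I}|\psi'''(y)|$, where $I$ is the convex hull of the support of $s\xi'$.

The function $y\mapsto y^2-(x-y)^2$ is affine. Hence, for $y\in I$, the density of $y+vg$ is at most $K$ times the sum of the corresponding densities at the two endpoints of $I$. These endpoints are atoms of $s\xi'$, so $|\psi'''(y)|\le K\,\mathbb E|\phi'''(s\xi'+vg)|$. We conclude that
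$$\Big|\frac d{ds}\mathbb E\mathcal F(X_s)\Big|\le K\,\mathbb E\sum_{p,q}|\partial^3_{pq}\mathcal F(X_s)|.$$

Put $\Xi=1+\|H\|/\sqrt M$. Since $\lambda_r^2\le2\theta$, we have $\lambda_r(X_s)\lesssim\Lambda\Xi$. Hence $m\lesssim\Lambda\Xi^2$ and $\sqrt{m/\eta}\lesssim\varepsilon\Xi$. The subgaussian norm bound provides a constant $K_0$, depending only on the law of $\xi$, with $\mathbb E\,\Xi^3\mathbf 1\{\Xi>K_0\}\le Ke^{-M}$. Lemma 6 now gives
$$\Big|\frac d{ds}\mathbb E\mathcal F(X_s)\Big|\le K\varepsilon(\mathbb E\mathcal L+\Phi)+K\Lambda.\tag{4.10}$$

To bound $\mathbb E\mathcal L$, let $V=v(GX_s^T+X_sG^T)$ and $P=\nabla F_\eta(X_sX_s^T)$. Integration by parts gives $\mathbb E\operatorname{tr}(PV)=v^2(\mathbb E\mathcal L+2rM)$, while $\mathbb E\operatorname{tr}(\pi_rV)=2v^2rM$. The nonnegative convex function $\zeta_\eta$ has gradient $P-\pi_r$ at $W_H$. Therefore
$$v^2\,\mathbb E\mathcal L\le\mathbb E\zeta_\eta(W_H+V)\le\tfrac12\mathbb E\zeta(2W_H+2V)+\tfrac12\zeta_{2\eta}(0)\le K(\Phi+\varepsilon^{-6}\Lambda).$$
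The last step uses Lemma 5 and (4.2), since $W_H+V-L_{H+vG}$ has expected norm at most $KM$. Insert this into (4.10) and integrate over $s$. ∎

The last ingredient treats large gaps.

**Proposition 4.** *If $\xi$ is regular and $\beta=\sqrt{\tau/b_r}\le1$, then $|\mathbb EZ(E)-\Theta_0|\le K\beta\Phi$.*

*Proof.* Let $W=W_E$. If $\alpha_0(W)\le1/2$, use Lemma 2(ii) and (iii). Otherwise use Proposition 1 with $t_0=b_r$, for which $n(t_0)=0$. In both cases
$$|\zeta(W)-\Sigma_0(W)|\le12\,\alpha_0(W)\Sigma_0(W)+12\,\Phi\,\mathcal T_{b_r}(W).\tag{4.11}$$
We have $\mathbb E\|E\|^6\le KM^3$, so (4.1) gives $|\alpha_t(W)|_3\le K\sqrt{a(t)/t}$ for $t\ge\tau$. Thus $\mathbb E\mathcal T_{b_r}(W)\le K\beta$ by (3.3), and $|\alpha_0(W)|_3\le2|\alpha_{b_r}(W)|_3\le K\beta$.

Next, $|\Sigma_0(L_E)|_{3/2}\le K\Theta_0\le K\Phi$. Also $\Sigma_0(EE^T)\le r_M\|E\|^4/(2b_r)$, whence $|\Sigma_0(EE^T)|_{3/2}\le K\beta^2\Phi$. Since $\sqrt{\Sigma_0}$ is a seminorm, it follows that
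$$|\Sigma_0(W)|_{3/2}\le K\Phi,\qquad|\mathbb E\Sigma_0(W)-\Theta_0|\le K\beta\Phi .$$
Now take expectations in (4.11) and apply Hölder's inequality. ∎

**Proof of Theorem 2.** *(a) implies (b).* Under (a), $|\xi\mathbf 1\{|\xi|>u\}|_{4,\infty}\to0$ as $u\to\infty$. Truncate $\xi$, discretize, center, rescale and add a small independent Gaussian. This produces regular variables $\tilde\xi$ with $|\xi-\tilde\xi|_{4,\infty}$ arbitrarily small. By Lemma 3, (4.4) and $\Phi\lesssim\Psi$, replacing $\xi$ by $\tilde\xi$ changes $\mathbb EZ(E)$ by an arbitrarily small multiple of $\Psi$, uniformly in $M,r,C$. So we may assume that $\xi$ is regular.

Propositions 2 and 3 give $|\mathbb EZ(E)-\Psi|\le\varepsilon\Psi/4+K_1\Lambda$, where $K_1$ depends only on $\varepsilon$ and the law. Since $\Lambda\le\lambda_r+\sqrt M$ and $M\le2\Psi$, there is a $K_2$ of the same kind with
$$|\mathbb EZ(E)-\Psi|\le\varepsilon\Psi/2+K_2(\lambda_r+1).$$
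Let $K\ge\max(1,K_2)$. Then (1.2) holds unless both $\lambda_r-\lambda_{r+1}>K$ and $\varepsilon\Psi/2<K_2(\lambda_r+1)$. In that case $\tau\lesssim\Psi\lesssim K_2\lambda_r/\varepsilon$ and $b_r\ge K\lambda_r/2$, so $\tau/b_r\lesssim K_2/(\varepsilon K)$. For $K$ large enough, Proposition 4 and the last claim of Lemma 4 give $|\mathbb EZ(E)-\Psi|\le\varepsilon\Psi$.

*The Gaussian rate.* If $\Lambda\le\Phi$, take $\varepsilon=(\Lambda/\Phi)^{1/12}$ in Proposition 2. Otherwise use (4.2) and $\Psi\sim\Phi$.

*(b) implies (a).* Take $C=0$ and $r=1$, so that $\mathbb EZ_{\hat\pi_1}=\mathbb E\|E\|^2-M$. Since $\mathbb E\|G\|^2\le4M+1$, the Gaussian case gives $\Psi\le(3+o(1))M$. Hence (b) implies $\limsup\mathbb E\|E\|^2/M\le4$. The Marchenko–Pastur law gives $\mathbb E(4-\|E\|^2/M)_+\to0$, so $\|E\|^2/M\to4$ in probability. In particular $\mathbb P(\max_{p,q}|E_{pq}|>3\sqrt M)\to0$. This means $M^2\,\mathbb P(|\xi|>3\sqrt M)\to0$, which is (a). ∎

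Our estimates also contain Theorem 1, with an absolute constant and in every regime. Let $\kappa=|\xi|_{4,\infty}\le|\xi|_4$. After scaling by $\kappa$ instead of $\sigma$, Lemmas 3 and 4 and (4.2) give
$$\mathbb EZ_{\hat\pi_r}\lesssim\Psi_r(C,\kappa).$$
By Lemma 4, the right side equals $\mathbb EZ(N)$ for a matrix $N$ with $\mathbb E\|N\|^2\lesssim\kappa^2M$. Jurczak's argument (his Lemma 1 and Proposition 1) is pathwise and needs only this moment bound. So $\Psi_r(C,\kappa)\lesssim r(M-r)\min(\mathrm I,\mathrm{II},\mathrm{III})$.

The reverse inequality fails. If $r\ge2$ and $\lambda_1\to\infty$ with the other singular values fixed, then $\Psi$ stays bounded, while I, II and III diverge.

## 5 Application: The most favorable deformation

Rohde (2012, Question (A)) asked whether some $C$ gives a smaller bias than $C=0$. For $r=1$ and Gaussian noise, the bias at $C=0$ is $(3+o(1))\sigma^2M$, and she showed that this order cannot be improved. We find the optimal constant for every rank and every law satisfying (a). For $r=1$ the best possible gain over $C=0$ is asymptotically a factor $3$.

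**Corollary 1.** *If $t^4\mathbb P(|\xi|>t)\to0$, then*
$$\lim_{M\to\infty}\ \max_{1\le r<M}\left|\frac{\inf_{C}\mathbb EZ_{\hat\pi_r}}{\sigma^2r(M-r)}-1\right|=0 .$$

*Proof.* As before, let $\sigma=1$ and let $C$ be generic.

For the upper bound, fix $M$, $r$ and $\lambda_{r+1},\dots,\lambda_M$, and let $\lambda_r\to\infty$. Then $\Phi$ and $\tau$ stay bounded, $b_r\to\infty$ and $\Theta_0\to r(M-r)$. Lemma 4 and Theorem 2 give $\mathbb EZ(E)\to r(M-r)$.

For the lower bound, take any sequence $(M,r,C)$ with $M\to\infty$. If $\Psi/(\lambda_r+1)\to\infty$, the claim follows from Theorem 2 and (2.2). Passing to a subsequence, we may therefore assume that $\Phi=O(\Lambda)$. Then $M\le\tau=O(\Lambda)$, so $\Lambda\to\infty$ and $\theta/\Lambda^2\to1$. For $t=\Lambda^{3/2}$ we have $\tau/t\to0$ and
$$\Theta_t\ge r(M-r)\frac\theta{\theta+2t}=(1-o(1))\,r(M-r).$$

By (4.1), both $\alpha_t(W_E)$ and $\Sigma_t(EE^T)/\Theta_t\le r_M\|E\|^4/(2t\Theta_t)$ tend to zero in probability. The variables $U=\Sigma_t(L_E)/\Theta_t$ have mean one and are bounded in $L^{3/2}$. Lemma 2(iii) shows that $(U-Z(E)/\Theta_t)_+\to0$ in probability. This quantity is at most $U$, so it also tends to zero in mean. Hence $\liminf\mathbb EZ(E)/\Theta_t\ge1$. ∎
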